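# Beyond l¹ balls, l¹-penalized likelihood loses the rate of soft thresholding in the trigonometric and Walsh bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a density on $[0,1]$ whose logarithm is bounded and has trigonometric or Walsh coefficients in an $l^\rho$ ball, $1<\rho<2$. Take $p=n^\kappa$ basis functions, $\kappa>\rho/2$, and a smoothing parameter no smaller than the usual noise level. We prove that the best worst-case Kullback–Leibler rate of $l^1$-penalized maximum likelihood is $\min(1,p^{1-1/\rho}/\sqrt n)$, up to a factor $n^{o(1)}$, with or without a sup-norm constraint. This is polynomially slower than soft thresholding. The obstruction lies in the exponential family itself. We construct one density whose bounded logarithm has coefficients in every $l^\rho$, $\rho>1$, and which no log-linear model with $s$ terms approximates to within divergence $s^{-\varepsilon}$, for any fixed $\varepsilon>0$ and large $s$. Under a fixed sup-norm constraint we also find the exact dimension-free approximation rate, which is logarithmic.

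*Key words:* Density estimation, Penalized maximum likelihood, Exponential families, Nonlinear approximation, Riesz products

## 1 Introduction and Notations

Let $X_1,\dots,X_n$ be independent, with unknown density $f_0$ on $[0,1]$. A classical way to obtain a positive estimator is to expand $\log f_0$ in a basis and maximize the likelihood. Barron and Sheu [3] analysed this method for a fixed number of terms, and Barron, Birgé and Massart [2] select the terms with a dimension penalty. Loubes [10] penalizes instead the $l^1$ norm of the wavelet coefficients, over a uniformly bounded set of log-densities. His guiding idea is that this estimator should behave like soft thresholding, as it does in regression [11].

The natural scale for that comparison is the roughness parameter $\rho\in[0,2]$ of [10], defined by the condition $\sum_m|\beta_m|^\rho\le1$ on the coefficients. With $p$ coefficients, soft thresholding has squared error at most of order $(\log p/n)^{1-\rho/2}$ for all $\rho<2$, in any orthonormal basis [5]. The argument of [10] gives this rate for the likelihood when $\rho<1$.

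For $1<\rho<2$, the least squares problem is well understood, even for general dictionaries; see Massart and Meynet [12], and [4] for densities with a quadratic criterion. The results for the likelihood are more conditional. The oracle inequality of van de Geer [15] assumes that the sparse oracle is close to the target in sup-norm (Condition I there). Kakade et al. [8] treat exactly sparse parameters. Dudík, Phillips and Schapire [6] need neither assumption, but their bound contains a Kullback–Leibler approximation error. The remaining question is therefore the following. If a bounded log-density is well approximated in $L^2$ by a few terms, is the density well approximated by an exponential family with a few terms?

We show that, in the trigonometric and Walsh bases, the answer is negative as soon as $\rho>1$, and we compute the resulting loss for the penalized estimator. We know of no earlier lower bound of this kind.

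Throughout, $\psi_0=1,\psi_1,\psi_2,\dots$ is either the real trigonometric basis of $L^2[0,1]$ or the Walsh–Paley basis, in its usual order. We write $V_p=\mathrm{span}(\psi_1,\dots,\psi_p)$, with $p\ge2$, and
$$\beta_m(g)=\int g\psi_m,\qquad |g|_\rho=\Big(\sum_{m\ge1}|\beta_m(g)|^\rho\Big)^{1/\rho},\qquad |g|_\infty=\sup_{m\ge1}|\beta_m(g)|.$$
The number of nonzero $\beta_m(g)$, $m\geq1$, is $|g|_0$. Double bars denote Lebesgue norms, and $g$ is *centered* if $\int g=0$. Set
$$b(g)=\log\int e^g,\qquad f_g=e^{g-b(g)},\qquad K(f,f')=\int f\log(f/f').$$
The true density is $f_0=f_{\gamma_0}$, and $P_n$ is the empirical measure. Constants $c,C>0$ may change from line to line.

Section 2 contains the theorems. The lemmas are stated in Section 3, and all proofs are given in Section 4.

## 2 Main results

Define
$$\Gamma_\rho=\{\gamma \text{ centered}:\ \|\gamma\|_\infty\le1,\ |\gamma|_\rho\le1\},\qquad \sigma=1-\frac1\rho,\qquad \lambda_n=6\sqrt{\frac{\log p}{n}}.$$
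Put $L_n(g)=P_ng-b(g)$. For $\lambda>0$ and $M\in[1,\infty]$, the penalized maximum likelihood estimator is
$$\hat\gamma=\arg\max\{L_n(g)-\lambda|g|_1:\ g\in V_p,\ \|g\|_\infty\le M\},\qquad \hat f=f_{\hat\gamma}.\tag{1}$$
It exists by Lemma 7(iv) and is unique by strict concavity. For finite $M$ this is the procedure of [10], written in our bases.

We first record a benchmark, obtained by the standard Lasso argument. Let $\Phi$ be the $C^2$ function that equals $\exp$ on $[-2,2]$ and is quadratic on each side of this interval. Let $\tilde g$ minimize $\int\Phi(g)-P_ng+\lambda_n|g|_1$ over $\mathbb R+V_p$. Let $\tilde f$ be the density proportional to $\exp\{(-2)\vee\tilde g\wedge2\}$.

**Proposition 1** *Let $\gamma_0$ be centered, with $\|\gamma_0\|_\infty\le1$. With probability at least $1-2/p$,*
$$K(f_0,\tilde f)\le C\sum_{m=1}^p\min(\beta_m(\gamma_0)^2,\lambda_n^2)+C\sum_{m>p}\beta_m(\gamma_0)^2 .$$
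*For $\gamma_0\in\Gamma_\rho\cap V_p$ and $0<\rho<2$, the right side is at most $C\lambda_n^{2-\rho}$.*

So the rate of soft thresholding is attainable. The estimator (1) does not attain it.

**Theorem 2** *Let $1<\rho<2$ and $p=n^{\kappa+o(1)}$, with $\kappa>\rho/2$. Put $\mu=\max(\frac12-\kappa\sigma,0)$.*

*(a) Let $\gamma_0\in\Gamma_\rho\cap V_p$, $\lambda=\lambda_n$ and $M\in[1,\infty]$. With probability at least $1-2/p$,*
$$K(f_0,\hat f)\le C\min(1,\lambda_np^{\sigma})=n^{-\mu+o(1)}.$$

*(b) For every $\varepsilon>0$ and all large $n$, there is $\gamma_0\in\Gamma_\rho\cap V_p$ such that, with probability at least $1-2/p$, simultaneously for all $\lambda\ge\lambda_n$ and $M\in[1,\infty]$,*
$$K(f_0,\hat f)\ge n^{-\mu-\varepsilon}.$$

*(c) For fixed finite $M$, the lower bound also holds for every maximizer of (1) when $\lambda|g|_1$ is replaced by any penalty with*
$$\mathrm{pen}(0)=0,\qquad \mathrm{pen}(g)\ge\sum_{m=1}^p\min(\lambda_n|\beta_m(g)|,\lambda_n^2).$$

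Part (a) is the slow rate of [6], combined with Hölder's inequality. The content of the theorem is that this crude bound has the correct exponent.

We have $\mu<1-\rho/2$ for every $\kappa>\rho/2$. For example, take $p\asymp n/\log n$ and $\rho=2/(2\alpha+1)$ with $0<\alpha<1/2$. The rate is then $n^{-\alpha}$ instead of $n^{-2\alpha/(2\alpha+1)}$. When $\kappa\ge\rho/(2\rho-2)$, there is no polynomial rate at all.

Part (c) includes the dimension penalty $\lambda_n^2|g|_0$, so convex relaxation is not the cause. The next theorem identifies the cause. It involves no estimator and no restriction on the frequencies.

**Theorem 3** *There is a centered $\gamma_0$, continuous in the trigonometric case, with $\|\gamma_0\|_\infty\le1$ and $|\gamma_0|_\rho<\infty$ for every $\rho>1$, such that the following holds for every $\varepsilon>0$.*

*(a) For all large $s$, every centered $g$ with $|g|_0\le s$ or $|g|_1\le s$ satisfies*
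$$K(f_0,f_g)\ge s^{-\varepsilon}.$$

*(b) With $p=\lceil e^{(\log n)^2}\rceil$, we have $K(f_0,\tilde f)\le n^{-1/2+\varepsilon}$ with probability tending to one.*

The $s$ largest terms of this $\gamma_0$ approximate it with squared $L^2$ error $O(s^{-1+\varepsilon})$. The range $\rho>1$ cannot be enlarged. Indeed, if $|\gamma_0|_1<\infty$, the sums of the $s$ largest terms are uniformly bounded, and Lemma 7(i) gives a divergence of order at most $1/s$.

Under a fixed constraint, the dimension-free rate can be determined up to constants.

**Theorem 4** *Fix $1<\rho<2$ and $2\le M<\infty$. Constants below depend only on $\rho$ and $M$.*

*(a) As $s\to\infty$,*
$$\sup_{\gamma_0\in\Gamma_\rho}\ \inf\{\|g-\gamma_0\|_2^2:\ g\text{ centered},\ \|g\|_\infty\le M,\ |g|_1\le s\}\asymp(\log s)^{-\frac{2-\rho}{\rho-1}}.$$

*(b) Take the Walsh basis and $p=2^d-1$, where $C(\log n)^{\rho/(\rho-1)}\le d\le\sqrt n$ and $n$ is large. For $\lambda=\lambda_n$ and every $\gamma_0\in\Gamma_\rho\cap V_p$, with probability at least $1-2/p$,*
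$$\|\hat\gamma-\gamma_0\|_2^2\le C(\log n)^{-\frac{2-\rho}{\rho-1}}.$$
*For some $\gamma_0\in\Gamma_\rho\cap V_p$, the reverse inequality holds with $c$ in place of $C$, for every sample and every $\lambda\ge1/n$.*

Part (b) concerns the saturated log-linear model for $d$ binary variables. Proposition 1 gives the rate $(d/n)^{1-\rho/2}$ in the same setting.

**Remark 5** *Theorem 3 rules out a polynomial Kullback–Leibler rate for every estimator whose log-density has a number of terms, or an $l^1$ norm, bounded by a power of $n$. This covers sieves and model selection among models of polynomial dimension. It also covers (1), for any $M$ and any data-driven tuning such that $1/\lambda$ and $\log p$ are bounded by a power of $n$. To see this, combine $\lambda|\hat\gamma|_1\le L_n(\hat\gamma)$ with Lemma 7(iv). The estimator $\tilde f$ escapes because clipping takes it out of the exponential family.*

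**Remark 6** *For fixed finite $M$, the loss $K(f_0,\hat f)$ is comparable to $\|\hat\gamma-\gamma_0\|_2^2$ and to the squared Hellinger distance, so Theorem 2 holds for these losses too. Without a constraint, our lower bounds concern $K$ only. Theorem 2 does not treat $\lambda<\lambda_n$, and we do not determine the exact subpolynomial order in Theorem 3. None of the lower bounds concerns wavelets.*

## 3 Technical Lemmas

The first lemma collects standard facts. For (i), see also [3].

**Lemma 7** *Let $\gamma_0$ be centered with $\|\gamma_0\|_\infty\le1$, and let $g$ be centered and bounded.*

*(i) If $\|g\|_\infty\le M$, then $K(f_0,f_g)\asymp\|g-\gamma_0\|_2^2$, with constants depending only on $M$.*

*(ii) The function $u=\log(f_g/f_0)$ satisfies $\int\min(u^2,|u|)\le CK(f_0,f_g)$.*

*(iii) Let $z_m=P_n\psi_m-\int f_0\psi_m$. The event $\mathcal E=\{\max_{m\le p}|z_m|\le\lambda_n/2\}$ has probability at least $1-2/p$. On $\mathcal E$, for all $g\in V_p$,*
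$$|L_n(g)-K(f_0,1)+K(f_0,f_g)|\le\tfrac12\lambda_n|g|_1 .$$

*(iv) If $g\in V_p$, then $L_n(g)\le\sup\log f_g\le C+\log p+\log(1+|g|_1)$.*

The lower bounds rest on the following picture. Deleting the small coefficients of a bounded function can create a spike of height much larger than $\log p$ on a thin set. The spike is negligible in $L^2$, but after exponentiation it would carry almost all the mass. We arrange that it cannot be removed cheaply. The next lemma gives a certificate for this.

**Lemma 8** *Let $\gamma_0$ be centered with $\|\gamma_0\|_\infty\le1$. Let $\nu$ be a probability density with $\nu\le p$, and let $\varphi$ be a bounded function with*
$$\int\varphi=1,\qquad\int\varphi\gamma_0\ge\log p+3 .$$
*Then every centered $g$ with $|g|_1|\nu-\varphi|_\infty\le1$ satisfies*
$$K(f_0,f_g)\ge\frac{c}{\max(\|\varphi\|_2^2,\|\varphi\|_\infty)},$$
*where $c$ is an absolute constant.*

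The main construction takes place on a finite abelian group $G$. We write $E_G$ for the average over $G$, and $\hat h(\chi)=E_Gh\bar\chi$ for a character $\chi$. The norm $\|h\|_A=\sum_\chi|\hat h(\chi)|$ is submultiplicative and dominates the sup-norm.

**Lemma 9** *Fix $\theta,\varepsilon\in(0,1)$. Let $G=G_1\times\dots\times G_d$ be a product of abelian groups with orders in $[q,2q]$. Suppose that $N=|G|\to\infty$ and $d\sim(\log\log N)^2$. For large $N$ there are real functions $h,\nu,\varphi$ on $G$ such that:*

*(i) $h\ge0$, $\|h\|_A\le N^\varepsilon$ and $\#\{h>1\}\le N^{\theta+\varepsilon}$;*

*(ii) $\nu\ge0$, $E_G\nu=1$, and $h\ge(\log N)^3$ on the support of $\nu$;*

*(iii) $E_G\varphi=1$, $\|\varphi\|_\infty\le N^\varepsilon$ and $\max_\chi|\hat\nu(\chi)-\hat\varphi(\chi)|\le N^{-\theta/2+\varepsilon}$.*

The support of $\nu$ will be the solution set of random constraints, each involving a few coordinates. The use of overlapping sets of coordinates recalls the generator of Nisan and Wigderson [14]. Obtaining $\varphi$ by truncating an expansion of $\nu$ is borrowed from the pseudo-calibration method [1].

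We then cut the spike off $h$. That a function can be changed on a thin set at a small $l^\rho$ cost, when $\rho>1$, is familiar in harmonic analysis; see Lev and Olevskii [9].

**Lemma 10** *Fix $1<\rho<2$, $0<a<1-2\sigma$ and $\varepsilon>0$. For all large $p$ there are $\gamma\in\Gamma_\rho\cap V_p$, a probability density $\nu\le p$ and a function $\varphi$ with $\int\varphi=1$ such that*
$$\|\gamma\|_1\le p^{-a},\qquad \int\varphi\gamma\ge(\log p)^2,$$
$$|\nu-\varphi|_\infty\le p^{-\sigma+\varepsilon},\qquad\max(\|\varphi\|_2^2,\|\varphi\|_\infty)\le p^{a+\varepsilon}.$$

## 4 Appendix

**Proof of Lemma 7:**

(i) With $v=g-\gamma_0$, Taylor's formula for $b$ gives
$$K(f_0,f_g)=\int_0^1(1-t)\,\mathrm{Var}_{f_{\gamma_0+tv}}(v)\,dt .$$
These densities are bounded above and below in terms of $M$, and $v$ is centered. So each variance is comparable to $\|v\|_2^2$.

(ii) We have $K(f_0,f_g)=\int f_0(e^u-1-u)$, with $f_0\ge e^{-2}$ and $e^u-1-u\ge\frac13\min(u^2,|u|)$.

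(iii) Since $|\psi_m|\le\sqrt2$, Hoeffding's inequality gives $\mathbf P(|z_m|>\lambda_n/2)\le2p^{-9/4}$. Moreover,
$$L_n(g)=K(f_0,1)-K(f_0,f_g)+\sum_{m=1}^pz_m\beta_m(g).$$

(iv) In the Walsh case, $f_g$ is constant on intervals of length at least $1/(2p)$. In the trigonometric case, $\|g'\|_\infty\le Cp|g|_1$. So $\log f_g$ is within $1$ of its maximum on a set of measure at least $c/(p(1+|g|_1))$. In both cases, use $\int f_g=1$. ∎

**Proof of Lemma 8:**

By Jensen's inequality, $\int\nu\log f_g\le\log\int\nu f_g\le\log p$. Since $\varphi-\nu$ is centered,
$$\int(\varphi-\nu)\log f_g=\int(\varphi-\nu)g\le1 .$$
On the other hand, $b(\gamma_0)\le1$ gives $\int\varphi\log f_0\ge\log p+2$. Hence $u=\log(f_g/f_0)$ satisfies $\int\varphi u\le-1$.

Split this integral according to whether $|u|\le1$. Lemma 7(ii) yields
$$1\le\|\varphi\|_2\sqrt{CK(f_0,f_g)}+C\|\varphi\|_\infty K(f_0,f_g),$$
and the claim follows. ∎

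**Proof of Lemma 9:**

Put $\delta=\varepsilon/3$. Fix integers $r,t$ with $(1-\delta)^r\le\delta$ and $t\ge1/\delta$. Let $\mathcal S$ be the family of all $r$-element subsets of $\{1,\dots,d\}$, and set
$$L=\#\mathcal S,\qquad Q=q^d,\qquad \tau=Q^{-(1-\theta)/L}.$$
Then $L\le d^r=o(\log N)$ and $Q=N^{1+o(1)}$.

For each $S\in\mathcal S$, form a random subset $A_S$ of $\prod_{i\in S}G_i$ by including each point with probability $\tau$. All these choices are independent, and $\mathbf E$ denotes expectation with respect to them. For $x\in G$, write $x_S=(x_i)_{i\in S}$ and define
$$Y(x)=\frac1L\sum_{S\in\mathcal S}1_{A_S}(x_S),\qquad \nu_0(x)=\prod_{S\in\mathcal S}\frac{1_{A_S}(x_S)}\tau .$$

*Step 1: the function $h$.* Let $D=\lceil3\delta^{-1}\log\log N\rceil$ and $h=(Y/(1-\delta))^D$. On the support of $\nu_0$ we have $Y=1$, so $h\ge e^{\delta D}\ge(\log N)^3$.

By Cauchy–Schwarz and Parseval, $\|1_{A_S}\|_A\le(2q)^{r/2}$. Since $D/d\to0$,
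$$\|h\|_A\le\big(2(2q)^{r/2}\big)^D=N^{o(1)}.$$
For fixed $x$, the event $\{h(x)>1\}=\{Y(x)>1-\delta\}$ has probability at most $2^L\tau^{(1-\delta)L}$. Thus $\mathbf E\,\#\{h>1\}\le N^{\theta+\delta+o(1)}$. By Markov's inequality, (i) holds with probability tending to one.

*Step 2: the mass of $\nu_0$.* Clearly $\mathbf E\,E_G\nu_0=1$. If $x$ and $x'$ agree in exactly $k$ coordinates, then
$$\mathbf E\,\nu_0(x)\nu_0(x')=\tau^{-\binom kr}\le\tau^{-Lk/d}=q^{(1-\theta)k}.$$
Averaging over $x,x'$ gives $\mathbf E(E_G\nu_0)^2\le(1+q^{-\theta})^d\to1$. Hence $E_G\nu_0\ge1/2$ with probability tending to one.

*Step 3: truncation.* Put $B_S(x)=1_{A_S}(x_S)/\tau-1$. For $J\subset\mathcal S$, put $B_J=\prod_{S\in J}B_S$ and $U(J)=\bigcup_{S\in J}S$. Then $\nu_0=\sum_JB_J$.

Call $J$ *narrow* if $\#U(J)\le(1-\delta)d$, and *wide* otherwise. Let $\varphi_0=\sum_{J\text{ narrow}}B_J$. A narrow family has at most $(1-\delta)^rL\le\delta L$ members, and $|B_S|\le1/\tau$. Therefore
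$$\|\varphi_0\|_\infty\le2^L\tau^{-\delta L}\le N^{\delta+o(1)}.\tag{2}$$

*Step 4: the wide terms.* Fix a wide $J$ and a character $\chi$. Expanding the power and using independence over $S$,
$$\mathbf E|\hat B_J(\chi)|^{2t}\le N^{-2t}\sum_{x^1,\dots,x^{2t}\in G}\ \prod_{S\in J}\Big|\mathbf E\prod_{l=1}^{2t}B_S(x^l)\Big|.\tag{3}$$
Define the rank of a partition of $\{1,\dots,2t\}$ as $2t$ minus its number of blocks. Given $x^1,\dots,x^{2t}$, let $\mathcal P_i$ be the partition determined by equality of the coordinates $x_i^l$, and let $k_i$ be its rank. Let $\mathcal P_S$ be the partition determined by equality of the $x^l_S$. It refines $\mathcal P_i$ for each $i\in S$, so its rank satisfies $k_S\le r^{-1}\sum_{i\in S}k_i$.

Different blocks of $\mathcal P_S$ correspond to independent values of $B_S$. These have mean zero, and their $j$-th absolute moment is at most $\tau^{-(j-1)}$ for $j\ge2$. So the factor indexed by $S$ in (3) is at most $\tau^{-k_S}$. Each $i$ belongs to exactly $rL/d$ members of $\mathcal S$. Hence the product in (3) is at most
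$$\tau^{-(L/d)\sum_ik_i}=\prod_{i=1}^dq^{(1-\theta)k_i}.$$

The product vanishes if $\mathcal P_i$ has a singleton block for some $i\in U(J)$, because some $\mathcal P_S$ with $S\in J$ then has one too. In every nonzero term, therefore, $k_i\ge t$ for all $i\in U(J)$.

There are at most $(2t)^{2td}$ sequences $(\mathcal P_1,\dots,\mathcal P_d)$. Each accounts for a proportion at most $\prod_iq^{-k_i}$ of the tuples. We conclude that
$$\mathbf E|\hat B_J(\chi)|^{2t}\le(2t)^{2td}\,Q^{-\theta(1-\delta)t}.$$
By Markov's inequality, $|\hat B_J(\chi)|>N^\delta Q^{-\theta(1-\delta)/2}$ has probability at most $N^{-2+o(1)}$. There are at most $2^LN$ pairs $(J,\chi)$. So, with probability tending to one,
$$\max_\chi|\hat\nu_0(\chi)-\hat\varphi_0(\chi)|\le2^LN^\delta Q^{-\theta(1-\delta)/2}\le N^{-\theta/2+2\delta}.\tag{4}$$

Choose a realization for which the conclusions of Steps 1, 2 and 4 hold. Set
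$$\nu=\frac{\nu_0}{E_G\nu_0},\qquad\varphi=\frac{\varphi_0+E_G(\nu_0-\varphi_0)}{E_G\nu_0}.$$
Then (ii) holds. Property (iii) follows from (2) and (4), where the trivial character in (4) bounds the added constant. ∎

**Proof of Lemma 10:**

Choose $0<\eta<\min(\varepsilon/3,\sigma/2,1-a-2\sigma)$, and set
$$\theta=\frac{2\sigma-4\eta}{1-a-\eta}\in(0,1),\qquad\varepsilon'=\tfrac15\min(\eta,a\sigma,\theta,1-\theta),\qquad d=\lceil(\log\log p)^2\rceil .$$
Let $q$ be the smallest power of two with $q\ge p^{(1-a-\eta)/d}$.

*Step 1: the groups.* In the Walsh case, take $G_0,\dots,G_d$ to be powers of $\mathbb Z_2$, with $|G_0|\in[p^a,2p^a]$ and $|G_i|=q$ for $i\ge1$. In the trigonometric case, take cyclic groups of distinct prime orders, with $|G_0|\in[p^a,2p^a]$ and $|G_i|\in[q,2q]$ for $i\ge1$. The prime number theorem allows this for large $p$.

Put $G=G_1\times\dots\times G_d$, $N=|G|$ and $R=|G_0|N$. Then
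$$R=p^{1-\eta+o(1)},\qquad N^{\theta/2}=p^{\sigma-2\eta+o(1)}.$$

Identify $G_0\times G$ with the $R$ equal subintervals of $[0,1)$. In the Walsh case we use binary digits, so that the characters are $\psi_0,\dots,\psi_{R-1}$. In the trigonometric case we use the isomorphism with $\mathbb Z_R$. A function $F$ on the group becomes a step function, whose $k$-th complex Fourier coefficient has modulus
$$|\hat F(k\bmod R)|\,\Big|\frac{\sin(\pi k/R)}{\pi k/R}\Big| .$$
Since $\rho>1$, in both cases
$$|F|_\rho\le C_\rho\|\hat F\|_{l^\rho},\qquad|F|_\infty\le\sqrt2\,\|\hat F\|_{l^\infty}.\tag{5}$$

*Step 2: the certificate.* Let $h,\nu_G,\varphi_G$ be given by Lemma 9 with parameters $\theta,\varepsilon'$. Let $I$ be the indicator that the $G_0$ coordinate is zero. Define
$$\nu=|G_0|I\nu_G,\qquad\varphi=|G_0|I\varphi_G,\qquad F=I\min(h,1).$$
Then $\int\nu=\int\varphi=1$ and $\nu\le R\le p$. Every group Fourier coefficient of $|G_0|I$ on $G_0$ equals one. Hence, for large $p$,
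$$|\nu-\varphi|_\infty\le\sqrt2N^{-\theta/2+\varepsilon'}\le p^{-\sigma+\varepsilon},\qquad \max(\|\varphi\|_2^2,\|\varphi\|_\infty)\le|G_0|N^{2\varepsilon'}\le p^{a+\varepsilon}.$$

Write $F=Ih-I(h-1)_+$. The Fourier transform of the first term has $l^\rho$ norm at most $|G_0|^{-\sigma}N^{\varepsilon'}\to0$. The second term is bounded by $N^{\varepsilon'}$ and is supported on at most $N^{\theta+\varepsilon'}$ points. By Hölder and Parseval, its Fourier transform has $l^\rho$ norm at most
$$R^{1/\rho-1/2}\big(N^{\theta+3\varepsilon'}/R\big)^{1/2}=R^{-\sigma}N^{\theta/2+3\varepsilon'/2}\le p^{-\eta+o(1)} .$$
By (5), $|F|_\rho\le1$ for large $p$. Furthermore,
$$\begin{aligned}\int\varphi F&=E_G\nu_Gh+E_G(\varphi_G-\nu_G)h-E_G\varphi_G(h-1)_+\\&\ge(\log N)^3-N^{-\theta/2+2\varepsilon'}-N^{\theta-1+3\varepsilon'}=(\log N)^3-o(1).\end{aligned}$$

*Step 3: passing to $V_p$.* In the Walsh case let $F^*=F$. In the trigonometric case let $F^*$ be the Fejér mean of $F$ of degree $\lfloor p/2\rfloor$. In both cases $F^*\in\mathbb R+V_p$, $0\le F^*\le1$, $|F^*|_\rho\le1$ and $\int F^*=\int F\le p^{-a}$.

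The total variation of $F$ is at most $2N$, and the Fejér kernel has first absolute moment $O(\log p/p)$. Thus $\|F^*-F\|_1\le CN\log p/p$, and
$$\Big|\int\varphi(F^*-F)\Big|\le CRN^{\varepsilon'}\frac{\log p}p\to0 .$$
Since $\log N\asymp\log p$, the function $\gamma=\frac12(F^*-\int F^*)$ has all the required properties. ∎

**Proof of Proposition 1:**

The function $\ell=\log f_0$ takes values in $[-2,2]$, so $\Phi'(\ell)=f_0$. As $e^{-2}\le\Phi''\le e^2$,
$$\Delta(g):=\int\{\Phi(g)-\Phi(\ell)-f_0(g-\ell)\}\asymp\|g-\ell\|_2^2 .$$
Up to a constant, the criterion equals $\Delta(g)-\sum_{m=1}^pz_m\beta_m(g)+\lambda_n|g|_1$.

Let $S=\{1\le m\le p:|\beta_m(\gamma_0)|>\lambda_n\}$, and let $g^*$ be the projection of $\ell$ onto the span of $1$ and the $\psi_m$, $m\in S$. Compare $\tilde g$ with $g^*$ on $\mathcal E$. The coordinates outside $S$ contribute a nonpositive amount, so
$$\Delta(\tilde g)\le\Delta(g^*)+\tfrac32\lambda_n\sqrt{\#S}\,\|\tilde g-\ell\|_2 .$$
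It follows that $\|\tilde g-\ell\|_2^2\le C(\|g^*-\ell\|_2^2+\lambda_n^2\#S)$, which is the stated bound. Clipping to $[-2,2]$ does not increase the distance to $\ell$. Centering both functions and applying Lemma 7(i) gives the bound on $K$. The last assertion follows from $\min(x^2,\lambda_n^2)\le\lambda_n^{2-\rho}|x|^\rho$. ∎

**Proof of Theorem 2:**

We work on $\mathcal E$. For $\lambda\ge\lambda_n$ and every $g$ admissible in (1), Lemma 7(iii) gives
$$K(f_0,\hat f)+\tfrac12\lambda|\hat\gamma|_1\le K(f_0,f_g)+\tfrac32\lambda|g|_1 .\tag{6}$$

(a) Take $g=0$, and then $g=\gamma_0$. Hölder's inequality gives $|\gamma_0|_1\le p^\sigma$.

(b) Since $\kappa>\rho/2$ and $\sigma<1/2$, we have $\mu/\kappa<1-2\sigma$. Take $0<\varepsilon_1<\varepsilon/(4\kappa)$ so small that $a=\mu/\kappa+2\varepsilon_1<1-2\sigma$. Let $\gamma_0,\nu,\varphi$ be given by Lemma 10 with parameters $a,\varepsilon_1$. By Lemma 7(i),
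$$K(f_0,1)\le C\|\gamma_0\|_2^2\le Cp^{-a}.$$
Taking $g=0$ in (6) yields
$$|\hat\gamma|_1\le Cp^{-a}/\lambda_n .\tag{7}$$
The right side equals $p^{1/(2\kappa)-a+o(1)}$, which is at most $p^{\sigma-\varepsilon_1}$ for large $n$. So Lemma 8 applies to $\hat\gamma$, and
$$K(f_0,\hat f)\ge cp^{-a-\varepsilon_1}=n^{-\mu-3\kappa\varepsilon_1+o(1)}\ge n^{-\mu-\varepsilon}.$$
No constant in this argument depends on $\lambda$ or $M$.

(c) Use the same $\gamma_0$. We may assume that $K(f_0,\hat f)\le p^{-a}$, since otherwise there is nothing to prove. Lemma 7(i) then gives $\|\hat\gamma\|_2^2\le C_Mp^{-a}$.

Comparison with $0$ shows that $\mathrm{pen}(\hat\gamma)\le L_n(\hat\gamma)$. Also, $\lambda_n|x|\le\min(\lambda_n|x|,\lambda_n^2)+x^2$ for all real $x$. Therefore
$$\lambda_n|\hat\gamma|_1\le L_n(\hat\gamma)+\|\hat\gamma\|_2^2\le C_Mp^{-a}+\tfrac12\lambda_n|\hat\gamma|_1 .$$
This is (7) with a constant depending on $M$, and we conclude as in (b). ∎

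**Proof of Theorem 3:**

For an integer $j\ge4$, Lemma 10 applies with $\sigma=1/j$ and $a=\varepsilon=1/j^2$, for all $p$ at least some $p(j)$.

Put $p_k=2^{8^k}$, and choose $k_0\ge1$ with $p_{k_0}\ge p(4)$. Set $j_{k_0}=4$. Let $j_{k+1}=j_k+1$ if $p_{k+1}\ge p(j_k+1)$, and $j_{k+1}=j_k$ otherwise. Then $j_k\to\infty$ and $p_k\ge p(j_k)$.

Let $\gamma_k,\nu_k,\varphi_k$ be the functions obtained for $(p_k,j_k)$, and put $S_k=p_k^{1/j_k}$ and $T_k=S_k^{1/j_k}$. Since $j_k\le j_{k+1}\le\frac54j_k$,
$$S_k^6\le S_{k+1}\le S_k^8,\qquad T_{k+1}\ge T_k^4 .$$
Lemma 10 and Hölder's inequality give
$$\|\gamma_k\|_1\le T_k^{-1},\quad|\gamma_k|_1\le S_k,\quad|\nu_k-\varphi_k|_\infty\le S_k^{-3/4},\quad\max(\|\varphi_k\|_2^2,\|\varphi_k\|_\infty)\le T_k^2 .$$

Define $\gamma_0=\sum_{k\ge k_0}2^{-k}\gamma_k$. The series converges uniformly, and $\|\gamma_0\|_\infty\le1$. For each $\rho>1$ we have $|\gamma_k|_\rho\le1$ for all large $k$, so $|\gamma_0|_\rho<\infty$.

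(a) If $l>k$, then $|\int\varphi_k\gamma_l|\le T_k^2/T_l\le1$. If $l<k$, then
$$\Big|\int\varphi_k\gamma_l\Big|\le\Big|\int\nu_k\gamma_l\Big|+S_k^{-3/4}S_l\le2 .$$
Consequently,
$$\int\varphi_k\gamma_0\ge2^{-k}(\log p_k)^2-2\ge\log p_k+3 .$$
By Lemma 8, $|g|_1\le S_k^{3/4}$ implies $K(f_0,f_g)\ge cT_k^{-2}$.

Given a large $s$, take the smallest $k$ with $S_k^{3/4}\ge s$. Then $S_k\le S_{k-1}^8\le s^{11}$, so
$$|g|_1\le s\quad\Longrightarrow\quad K(f_0,f_g)\ge c\,s^{-22/j_k}.$$
Since $j_k\to\infty$ with $s$, this proves the claim for the $l^1$ norm.

Now suppose that $|g|_0\le s$ and $K(f_0,f_g)\le1$. Lemma 7(ii) gives $\|\log f_g\|_1\le C$. Hence $|g|_\infty\le C$ and $|g|_1\le Cs$, and the previous case applies with $Cs$ in place of $s$.

(b) Let $k$ be the first index with $p_k>p$. Only the $\gamma_l$ with $l\ge k$ have coefficients beyond $p$, and $\|\gamma_l\|_2^2\le T_l^{-1}$. Hence $\sum_{m>p}\beta_m(\gamma_0)^2\le T_k^{-1}$. Moreover,
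$$\log T_k\ge c4^k\ge c(\log p)^{2/3}\ge c(\log n)^{4/3}.$$
For every $\rho\in(1,2)$ and large $n$, Proposition 1 now gives $K(f_0,\tilde f)\le C_\rho\lambda_n^{2-\rho}+C/n$ on $\mathcal E$. Take $\rho$ close to $1$. ∎

**Proof of Theorem 4:**

*Lower bound in (a).* We use the classical real and complex Riesz products [16]. The logarithmic bound (8) below is of the type found by Méla [13].

Let $x_1,\dots,x_N$ be the first $N$ Rademacher functions in the Walsh case. In the trigonometric case, let $x_j(t)=\cos(2\pi3^jt)$. The products $x_T=\prod_{j\in T}x_j$ have disjoint spectra. For nonempty $T$ they are centered, with $|x_T|_1\le1$. Put $\tau=N^{-1/\rho}$ and
$$\gamma_0=\tfrac13\,\mathrm{Im}\prod_{j=1}^N(1+i\tau x_j).$$
Then $\|\gamma_0\|_\infty\le\frac13e^{N\tau^2/2}\le1$ and $|\gamma_0|_\rho^\rho\le3^{-\rho}(1+\tau^\rho)^N\le1$. So $\gamma_0\in\Gamma_\rho$. With $Z=\sum_jx_j$, we have $\int\gamma_0Z\ge N^\sigma/6$ and $\|Z\|_2^2\le N$.

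Let $g$ be centered, with $\|g\|_\infty\le M$ and $|g|_1\le s$. Consider the polynomial
$$H(y)=\int g\prod_{j=1}^N(1+yx_j)=\sum_kH_ky^k .$$
For $y\in[-1,1]$ the product is a probability density, so $|H(y)|\le M$. Since the spectra are disjoint, $\sum_k|H_k|\le s$.

Let $D=\lceil\log_2s\rceil$. The part of $H$ of degree at most $D$ is then bounded by $M+1$ on $[-\frac12,\frac12]$. Bernstein's inequality states that a polynomial of degree $D$, bounded by $1$ on $[-1,1]$, has derivative at most $D$ in modulus at the origin. It gives
$$\Big|\int gZ\Big|=|H_1|\le2D(M+1).\tag{8}$$
Take the smallest $N$ with $N^\sigma\ge24D(M+1)$. Then $\int(\gamma_0-g)Z\ge N^\sigma/12$, and by Cauchy–Schwarz
$$\|g-\gamma_0\|_2^2\ge N^{2\sigma-1}/144\ge c(\log s)^{-\frac{2-\rho}{\rho-1}}.$$

*Upper bound in (a).* We apply the functional calculus of the Wiener algebra [7] one scale at a time. Let $\|g\|_A$ now be the sum of the moduli of the coefficients of $g$ on the complex exponentials, or on the Walsh functions. This norm is submultiplicative. It satisfies $|g|_1\le\|g\|_A$ for real $g$, and $\|g\|_A\le\sqrt2|g|_1$ if $g$ is also centered.

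Let $\gamma_0\in\Gamma_\rho$ and $\omega=\frac{2-\rho}{2(\rho-1)}$. Let $g_k$ consist of the terms of $\gamma_0$ whose coefficients exceed $2^{-k/(\rho-1)}$ in modulus. Then
$$g_0=0,\qquad|g_k|_1\le2^k,\qquad\|g_k-\gamma_0\|_2\le2^{-k\omega}.$$

Fix a smooth, compactly supported real function $F$ with $|F|\le3/2$ and $F(x)=x$ on $[-1,1]$. Write $F(x)=\int_{\mathbb R}w(\xi)e^{i\xi x}d\xi$. For $1\le k\le J$, let $F_k$ be the same integral restricted to $|\xi|\le B2^{(J-k)/2}$, where $B\ge1$ is a constant chosen below. Put $R_k=F-F_k$. Since $w$ decays rapidly,
$$\|R_k\|_\infty+\|R_k'\|_\infty\le CB^{-1}2^{-(\omega+1)(J-k)} .$$
Define the real function
$$W=\sum_{k=1}^J\{F_k(g_k)-F_k(g_{k-1})\}=F(g_J)-\sum_{k=1}^J\{R_k(g_k)-R_k(g_{k-1})\}.$$
The second expression shows that $\|W\|_\infty\le7/4$ if $B$ is large enough. Since $F(\gamma_0)=\gamma_0$ and $F$ is Lipschitz, it also gives
$$\|W-\gamma_0\|_2\le C2^{-J\omega}+C\sum_{k=1}^J2^{-(\omega+1)(J-k)}2^{-k\omega}\le C2^{-J\omega}.$$
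The first expression, together with $\|e^{i\xi g}\|_A\le e^{|\xi|\|g\|_A}$, gives
$$\|W\|_A\le CJ\exp(\sqrt2B2^J).$$
We can therefore choose $2^J\asymp\log s$ so that $\|W\|_A\le s$. For large $s$ we have $|\int W|\le1/4$. So $g=W-\int W$ is admissible, and $\|g-\gamma_0\|_2^2\le C(\log s)^{-2\omega}$.

(b) If $\gamma_0$ depends only on the first $d$ binary digits, so does the function $g$ just constructed. Hence $g\in V_p$. Use it in (6) with $s=n^{1/8}$. Since $\lambda_n\le6n^{-1/4}$, Lemma 7(i) gives the upper bound.

For the lower bound, $\lambda|\hat\gamma|_1\le L_n(\hat\gamma)\le M$ for every sample. So $|\hat\gamma|_1\le Mn$ whenever $\lambda\ge1/n$. Apply the lower bound in (a) with $s=Mn$. The function $\gamma_0$ used there depends on $N\le C(\log n)^{\rho/(\rho-1)}\le d$ digits, so it belongs to $V_p$. ∎

## References

[1] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 48(2):687–735, 2019.

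[2] A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 113:301–413, 1999.

[3] A. Barron and C. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 19(3):1347–1369, 1991.

[4] F. Bunea, A. Tsybakov, M. Wegkamp and A. Barbu. SPADES and mixture models. *Ann. Statist.*, 38(4):2525–2558, 2010.

[5] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

[6] M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.*, 8:1217–1260, 2007.

[7] J.-P. Kahane. *Séries de Fourier absolument convergentes*. Springer, 1970.

[8] S. Kakade, O. Shamir, K. Sridharan and A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. arXiv:0911.0054, 2009.

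[9] N. Lev and A. Olevskii. Wiener's "closure of translates" problem and Piatetski-Shapiro's phenomenon. *Ann. of Math.*, 174(1):519–541, 2011.

[10] J.-M. Loubes. Penalized maximum likelihood estimation with $l^1$ penalty. Manuscript, CNRS and Université Montpellier 2.

[11] J.-M. Loubes and S. van de Geer. Adaptive estimation with soft thresholding penalties. *Statistica Neerlandica*, 56, 2002.

[12] P. Massart and C. Meynet. An $l_1$-oracle inequality for the Lasso. arXiv:1007.4791, 2010.

[13] J.-F. Méla. Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Math.*, 72:131–149, 1982.

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 49(2):149–167, 1994.

[15] S. van de Geer. High-dimensional generalized linear models and the Lasso. *Ann. Statist.*, 36(2):614–645, 2008.

[16] A. Zygmund. *Trigonometric Series*. Second edition, Cambridge University Press, 1959.
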